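\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\tikzset{inp/.style={draw,rectangle,minimum size=7mm,inner sep=1pt},
         aux/.style={draw,circle,minimum size=8mm,inner sep=1pt}}

\title{The Sparsest Gadgets from SAT to Max2XOR\\and the Trade-off Between Qubits and Couplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To place a clause on a quantum annealer, one replaces it by a Max2XOR gadget, paying a qubit for each auxiliary variable and a coupler for each coupled pair of variables. Ans\'otegui and Levy proposed tree-like gadgets, which are sparse, and clique-like gadgets, which use few qubits. We ask how sparse a gadget can be.

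We prove that every gadget for a clause of size $k\geq2$, with arbitrary weights and any number of auxiliary variables, has at least $3k-5$ couplings. Isolated auxiliary variables aside, the graphs that attain this bound are exactly those of the tree-like gadgets. We then limit the number of auxiliary variables to $m$. When $m/\log_2k\to\infty$ and $m/k\to0$, the minimum number of couplings is $(1+o(1))\frac{k^2}{2m}\log_2\frac km$. When $m\leq(2-\varepsilon)\log_2k$ for a fixed $\varepsilon>0$, all but $o(k^2)$ pairs of variables of the clause must be coupled.
\end{abstract}

\section{Introduction}

\subsection*{Qubits and Couplers}

A quantum annealer searches for a minimum of an Ising energy
\[
\sum_i h_iz_i+\sum_{i<j}J_{ij}z_iz_j,\qquad z_i\in\{-1,+1\},
\]
in which $J_{ij}$ can be non-zero only if the machine has a coupler between qubits $i$ and $j$. Minimizing this energy is the same as solving a weighted Max2XOR problem, whose unary constraints give the $h_i$ and whose binary constraints give the $J_{ij}$. A clause of size $k\geq3$ is not a quadratic constraint, so it has to be replaced by a \emph{gadget}, a Max2XOR problem that also uses auxiliary variables. Each qubit of a machine has only a few couplers. The cost of a gadget therefore depends on its graph as well as on its number of variables.

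\subsection*{Gadgets and Their Graphs}

Ans\'otegui and Levy~\cite{AL} give two families of gadgets. There is a \emph{tree-like} gadget for each binary tree with $k$ leaves. It has $k-2$ auxiliary variables and $3k-5$ couplings, and the freedom to choose the tree is meant to help in fitting it to a machine. The \emph{clique-like} gadget has only $\log k-1$ auxiliary variables, for $k$ a power of two, but couples all pairs of variables. (Logarithms are in base two.)

This suggests two questions. Is there a gadget sparser than the tree-like ones, or an equally sparse one of another shape? And is the density of the clique-like gadget a necessary consequence of using few qubits? We answer both for gadgets that encode a single clause, with no restriction on weights or symmetry.

The answer to the first question is no. For $k\geq2$, every gadget has at least $3k-5$ couplings. If it has exactly that many, and no isolated auxiliary variable, its graph is that of a tree-like gadget (Theorem~\ref{thm:sparsest}). Thus the choice of a tree is the only freedom in the shape of a sparsest gadget. It follows that the tree-like gadgets also minimize the total number of 2XOR constraints, and that no equally sparse gadget has a larger energy gap.

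The answer to the second question is yes. Let $e(k,m)$ be the minimum number of couplings in a gadget with at most $m$ auxiliary variables. Theorems~\ref{thm:sparsest} and~\ref{thm:tradeoff} give the following values, where the limits are for $k\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Auxiliary variables & $e(k,m)$\\
\hline
$m/\log k\to1$ and $m\geq\lceil\log k\rceil-1$ & $(1+o(1))\,k^2/2$\\
\hline
$m/\log k\to c>1$, with $c$ not an integer & $(1+o(1))\,k^2/(2\lfloor c\rfloor)$\\
\hline
$m/\log k\to\infty$ and $m/k\to0$ & $(1+o(1))\,\frac{k^2}{2m}\log\frac km$\\
\hline
$m\geq k-2$ & $3k-5$\\
\hline
\end{tabular}
\end{center}

The first three rows are attained by splitting the clause and applying the clique-like gadget to each piece. The work lies in the lower bounds. They also show that, if every variable may have at most $D$ couplings, with $D\to\infty$ and $k/D\to\infty$, then $(1+o(1))\,k\log D/D$ auxiliary variables are necessary and sufficient (Theorem~\ref{thm:degree}).

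\subsection*{Related Work}

Trevisan et al.~\cite{TSSW} formalize gadgets and optimize them by linear programming. Their objective is the approximation ratio of the reduction. Ans\'otegui and Levy~\cite{AL} use mixed integer programming to optimize the energy gap for $k\leq5$. They discuss density as a design criterion, but give no lower bound for it.

Up to scaling and negation of variables, a gadget for a clause is a \emph{quadratization} of a positive monomial of degree $k$. Rosenberg's substitution~\cite{Rosenberg} already gives one with $3k-5$ quadratic terms, and the Tseitin encoding of Bian et al.~\cite{Bian} gives the same graphs. Our first theorem therefore also shows that Rosenberg's reduction of a positive monomial has the fewest possible quadratic terms.

Ishikawa~\cite{Ishikawa} uses $\lfloor(k-1)/2\rfloor$ auxiliary variables and couples all pairs of original variables. Boros, Crama and Rodr\'iguez-Heck~\cite{BCR} prove that $\lceil\log k\rceil-1$ auxiliary variables are necessary and sufficient. This is the closest earlier lower bound. Like those of Anthony et al.~\cite{ABCG} for general functions and of Friedl et al.~\cite{FGKN} for permutations, it counts variables and not couplings.

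Dattani and Chancellor~\cite{DC} compare the graphs of known gadgets for cubic and quartic terms by their embedding cost. Suda, Naito and Hasegawa~\cite{SNH} add auxiliary variables to reduce the number of couplings in cardinality constraints. These works give constructions. We know of no earlier non-trivial lower bound on the couplings of a clause gadget for general $k$.

Our proofs borrow some classical ideas. The induction in Section~\ref{sec:sparsest} is in the style of gate elimination~\cite{Schnorr}, which Ku\v{c}era, Savick\'y and Vorel~\cite{KSV} adapted to CNF encodings. Section~\ref{sec:tradeoff} uses a variant of the Motzkin--Straus quadratic program~\cite{MS}, a random order as in the usual proof of the Caro--Wei bound~\cite{AS}, and the monotone chains of Erd\H{o}s's approach to the Littlewood--Offord problem~\cite{Erdos}.

\section{Preliminaries}

We consider the clause $x_1\vee\cdots\vee x_k$. Negative literals are handled by complementing variables, which does not change the graph of a gadget. We call $X=\{x_1,\dots,x_k\}$ the set of \emph{inputs}, and write $B$ for the set of auxiliary variables. All variables take values in $\{0,1\}$.

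An \emph{$(\alpha,\beta)$-gadget} to Max2XOR~\cite{TSSW,AL} is a set of constraints $u=c$ and $u\oplus v=c$ over $X\cup B$, with $c\in\{0,1\}$ and positive weights of sum $\beta$. For an assignment to $X$ that satisfies the clause, the best extension to $B$ must satisfy weight exactly $\alpha$. For the falsifying assignment, every extension must satisfy weight at most $\alpha-1$. The weight of the falsified constraints is a quadratic polynomial
\[
H=a_0+\sum_v a_v\,v+\sum_{\{u,v\}}q_{uv}\,u\,v .
\]
In the Ising form of $H$ we have $J_{uv}=q_{uv}/4$. The \emph{energy gap} $\Delta E$ of~\cite{AL} is the inverse of the largest of the numbers $|h_u|$ and $|J_{uv}|$. We call the minimizers of $H$ \emph{ground states}. Our lower bounds on couplings use only the following property.

\begin{definition}
A \emph{$k$-gadget} is a real quadratic polynomial $H$ on $X\cup B$, with $|X|=k$, such that the restrictions of its ground states to $X$ are exactly the non-zero assignments. A \emph{coupling} is a pair $\{u,v\}$ with $q_{uv}\neq0$. The \emph{graph} of $H$ has vertex set $X\cup B$ and the couplings as edges.
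\end{definition}

Every $(\alpha,\beta)$-gadget gives a $k$-gadget. Conversely, every $k$-gadget becomes an $(\alpha,\beta)$-gadget, with real weights and the same graph, after scaling. The definition also covers a gadget that has been embedded in a machine by means of copies of variables, provided that the additional copies are counted as auxiliary variables. Isolated auxiliary variables can always be deleted.

We next recall the two families of~\cite{AL} in this notation. Let $T$ be a rooted binary tree with leaf set $X$, where $k\geq2$ and every internal node $c$ has two children $u_c,v_c$. Treat the root as the constant $1$ and the other internal nodes as auxiliary variables. Up to an additive constant, the tree-like gadget is
\[
H_T=\sum_{c\text{ internal}}(c-u_c)(c-v_c).
\]
Each term is non-negative, and vanishes exactly when $c$ equals one of its children. All terms can vanish if and only if some input is true. Hence $H_T$ is a $k$-gadget. It has $3(k-1)$ constraints, of which two are unary, and $\Delta E=4$.

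For a clause $y_1\vee\cdots\vee y_n$ with $n\geq2$, the clique-like gadget, which is also the quadratization of~\cite{BCR}, can be written as
\begin{equation}\label{eq:clique}
\tfrac12(S-1)(S-2),\qquad\text{where}\quad S=\sum_{i=1}^ny_i-\sum_{j=1}^{\lceil\log n\rceil-1}2^jb_j .
\end{equation}
It is non-negative, and some choice of the $b_j$ makes it zero if and only if $\sum_i y_i\geq1$.

\section{Local Fields and Reductions}

The \emph{local field} of a variable $v$ is the affine function
\[
F_v=H|_{v=1}-H|_{v=0}=a_v+\sum_{u\neq v}q_{uv}\,u .
\]
Flipping a variable cannot lower the energy of a ground state. Therefore, in every ground state,
\begin{equation}\label{eq:field}
v=1\ \Rightarrow\ F_v\leq0,\qquad\qquad v=0\ \Rightarrow\ F_v\geq0 .
\end{equation}

Our first lemma says that inputs that are not coupled to each other must be paid for with auxiliary variables.

\begin{lemma}\label{lem:independent}
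Let $I$ be a set of pairwise non-adjacent inputs of a $k$-gadget, and let $n$ be the number of auxiliary variables with a neighbor in $I$. Then $n\geq|I|-1$. If $|I|\leq k-2$, then $n\geq|I|$.
\end{lemma}

\begin{proof}
For $x\in I$, the field $F_x=F_x(z,b)$ depends only on the assignment $z$ to $X\setminus I$ and the assignment $b$ to those $n$ auxiliary variables.

We claim that the affine functions $F_x(0,b)$, for $x\in I$, are linearly independent. Suppose that $\sum_{x\in I}\lambda_xF_x(0,b)=0$ for all $b$, with $\lambda\neq0$. Changing the sign of $\lambda$ if necessary, the set $U=\{x\in I:\lambda_x<0\}$ is non-empty. Take a ground state whose true inputs are exactly those in $U$. By~\eqref{eq:field}, every term $\lambda_xF_x$ is non-negative in this state, so every term is zero. In particular, $F_x=0$ for all $x\in U$. There are no couplings inside $U$, so setting all of $U$ to zero leaves the energy unchanged. This gives a ground state that falsifies the clause, and the claim follows. Affine functions of $n$ variables form a space of dimension $n+1$, whence $|I|\leq n+1$.

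Now assume that $|I|\leq k-2$ and $n<|I|$. Then some combination $\Lambda=\sum_{x\in I}\lambda_xF_x$ with $\lambda\neq0$ does not depend on $b$, and is an affine function $\Lambda(z)$. Define $U$ as before. If $z\neq0$, every extension of $z$ to $I$ satisfies the clause. By~\eqref{eq:field}, a ground state that extends $z$ and makes exactly $U$ true within $I$ gives $\Lambda(z)\geq0$. One that makes exactly $I\setminus U$ true gives $\Lambda(z)\leq0$. So $\Lambda$ vanishes at every $z\neq0$. Since $z$ has at least two coordinates, we can take distinct unit vectors $z_1,z_2$ and obtain
\[
\Lambda(0)=\Lambda(z_1)+\Lambda(z_2)-\Lambda(z_1+z_2)=0 .
\]
This contradicts the claim.
\end{proof}

In particular, when $k\geq3$ every input has an auxiliary neighbor.

\begin{lemma}\label{lem:pendant}
Let $k\geq2$, and let $x$ be an input whose only neighbor is an auxiliary variable $u$. Write $F_x=f(u)$. After complementing $u$ if necessary, we have $f(1)<0\leq f(0)$, and $u=0$ in every ground state with $x=0$.
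\end{lemma}

\begin{proof}
Take a ground state in which $x$ is the only true input. There $F_x<0$, because setting $x=0$ falsifies the clause. Complement $u$, if needed, so that $u=1$ in this state. Ground states with $x=0$ exist, and all of them have $F_x\geq0$. Hence they have $u=0$, and $f(0)\geq0$.
\end{proof}

\begin{lemma}\label{lem:reductions}
Let $H$ be a $k$-gadget with $k\geq2$.
\begin{enumerate}
\item Setting an input to $0$, or identifying two inputs, gives a $(k-1)$-gadget.
\item If an auxiliary variable equals the same constant, or the same input, in all ground states, then substituting it accordingly gives a $k$-gadget.
\item Minimizing over an auxiliary variable $u$ of degree at most two gives a $k$-gadget. The couplings at $u$ disappear, and the only other quadratic coefficient that may change is the one between two neighbors of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
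In the first two statements we restrict $H$ to a set of assignments that contains a ground state. The minimizers of the restriction are then the ground states in that set, and these have the required input parts. In the third, the minimum of the terms that contain $u$ is a function of at most two Boolean variables, and so it is a quadratic polynomial.
\end{proof}

We call these operations \emph{reductions}. Notice that the third one, which we call \emph{eliminating} $u$, lowers the number of couplings unless $u$ is isolated.

\section{The Sparsest Gadgets}\label{sec:sparsest}

\subsection{Tree Graphs}

\begin{definition}
A \emph{tree graph} on $X$ is the graph of $H_T$ for some rooted binary tree $T$ with leaf set $X$, in any order. Its vertices are the nodes of $T$ other than the root. Two of them are adjacent when they are siblings or one is the parent of the other. A \emph{cherry} is a pair of sibling leaves.
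\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.6,yscale=1.3]
\node[inp] at (0,2) (x1) {$x_1$};
\node[inp] at (1,2) (x2) {$x_2$};
\node[aux] at (0.5,1) (b1) {$b_1$};
\node[inp] at (1.7,1) (x3) {$x_3$};
\node[aux] at (1.1,0) (b2) {$b_2$};
\node[inp] at (2.8,1) (x4) {$x_4$};
\node[inp] at (3.8,1) (x5) {$x_5$};
\node[aux] at (3.3,0) (b3) {$b_3$};
\draw[thick] (x1)--(x2) (x1)--(b1) (x2)--(b1) (b1)--(x3) (b1)--(b2)
             (x3)--(b2) (x4)--(x5) (x4)--(b3) (x5)--(b3) (b2)--(b3);
\end{tikzpicture}
\caption{A tree graph for $k=5$. The cherries are $\{x_1,x_2\}$ and $\{x_4,x_5\}$, and the children of the root are $b_2$ and $b_3$.}\label{fig:tree}
\end{figure}

Figure~\ref{fig:tree} shows an example. The following properties of a tree graph on $k$ inputs are immediate.
\begin{enumerate}
\item[(T1)] It has $k-2$ auxiliary variables and $3k-5$ edges.
\item[(T2)] Two inputs are adjacent if and only if they form a cherry. There is at least one cherry, and distinct cherries are disjoint.
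\item[(T3)] If an input has degree two, its two neighbors are adjacent.
\item[(T4)] If there are at least two cherries, their members have degree two, and members of different cherries have no common neighbor.
\end{enumerate}

\subsection{The Classification}

\begin{theorem}\label{thm:sparsest}
Let $k\geq2$. Every $k$-gadget has at least $3k-5$ couplings. A graph with $3k-5$ edges and no isolated auxiliary variable is the graph of a $k$-gadget if and only if it is a tree graph.
\end{theorem}

\begin{proof}
Tree graphs are graphs of gadgets by definition. It remains to show that a $k$-gadget with at most $3k-5$ couplings and no isolated auxiliary variable has a tree graph. Take a counterexample $H$, with graph $G$, that minimizes first $k$ and then the number of couplings.

Every auxiliary variable has degree at least three. Otherwise, eliminating it and deleting isolated auxiliary variables would give a counterexample with fewer couplings. If $k=2$, it follows that there are no auxiliary variables. Then $q_{x_1x_2}=H(0,0)+H(1,1)-H(0,1)-H(1,0)>0$, and $G$ is a tree graph. So $k\geq3$.

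The minimality of $k$ has the following consequences for any sequence of reductions.
\begin{enumerate}
\item[(M1)] If it removes one input, it loses at most three couplings. If it loses three and leaves no auxiliary variable isolated, the result has a tree graph.
\item[(M2)] If it removes two inputs, it loses at most six couplings. (For $k=3$, there are at most four couplings in all.)
\end{enumerate}

\medskip\noindent\emph{Step 1: No two inputs of degree two are adjacent.}
Suppose that $x$ and $w$ are such inputs. By Lemma~\ref{lem:independent}, their other neighbors, $u$ and $v$ respectively, are auxiliary variables. They may coincide. Write
\[
F_x=f(u)+q\,w,\qquad F_w=g(v)+q\,x,\qquad q=q_{xw}\neq0 .
\]
Apply Lemma~\ref{lem:pendant} to $H|_{w=0}$ and to $H|_{x=0}$. After complementing, we have $f(1)<0\leq f(0)$ and $g(1)<0\leq g(0)$, and
\begin{equation}\label{eq:frozen}
u=v=0\quad\text{in every ground state with }x=w=0 .
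\end{equation}
Such ground states exist because $k\geq3$, so the two normalizations agree when $u=v$. We now find reductions that remove one input. By symmetry, there are two cases.
\begin{enumerate}
\item[(i)] $f(0)>0$. By~\eqref{eq:field}, every ground state with $w=0$ has $u=x$. We set $w=0$ and substitute $x$ for $u$.
\item[(ii)] $f(0)=g(0)=0$. In a ground state with $x=w=0$, raising both inputs changes the energy by $q$. Hence $q>0$. By~\eqref{eq:field}, every ground state with $x=w=1$ then has $u=v=1$. In view of~\eqref{eq:frozen}, we can identify $w$ with $x$ and then substitute $x$ for both $u$ and $v$.
\end{enumerate}

Assume first that $u=v$. In both cases the resulting graph is $G-x-w$, with $u$ in the role of an input. Three couplings have been lost, so it is a tree graph by (M1). Giving the leaf $u$ the two children $x$ and $w$ shows that $G$ is a tree graph, a contradiction.

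Assume now that $u\neq v$. By~\eqref{eq:frozen}, we can also obtain a $(k-2)$-gadget by setting $x=w=u=v=0$. This loses $\deg u+\deg v$ couplings if $u$ and $v$ are adjacent, and one more if they are not. By (M2), $u$ and $v$ are adjacent and have degree three. In case~(ii) our reductions therefore lose the four couplings $xw$, $xu$, $wv$ and $uv$. In case~(i) they lose $xw$, $xu$ and $wv$, and leave $v$ with degree two, so eliminating $v$ loses a fourth. Both cases contradict (M1).

\medskip\noindent\emph{Step 2: Every input has degree at most two.}
Setting an input to zero deletes it from the graph. So, by (M1), any input of degree at least three has degree exactly three, and its deletion leaves a tree graph. Let $x$ be such an input. By (T1), $|B|=k-3$. If $G-x$ had only one cherry, then by (T2) it would contain $k-2$ pairwise non-adjacent inputs, contrary to Lemma~\ref{lem:independent}. Hence it has at least two cherries.

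By (T4) and Step~1, each cherry contains a neighbor of $x$. Let $y$ and $y'$ be neighbors of $x$ in different cherries, and let $z$ be the third neighbor of $x$. The input $y$ has degree three in $G$, so $G-y$ is also a tree graph. In it, $x$ has degree two, and (T3) shows that $y'$ is adjacent to $z$. Symmetrically, $y$ is adjacent to $z$. This contradicts (T4) for $G-x$.

\medskip\noindent\emph{Step 3: Counting.}
Every input has an auxiliary neighbor, so two adjacent inputs would both have degree two. By Step~1, the inputs are pairwise non-adjacent. By Lemma~\ref{lem:independent}, the set $A\subseteq B$ of their neighbors has at least $k-1$ elements.

Suppose that an input $x$ has degree one, with neighbor $u$. We set $x=0$ and then, by Lemma~\ref{lem:pendant}, $u=0$. Suppose instead that $x$ has degree two and a neighbor $u$ of degree three. We set $x=0$ and eliminate $u$. In either case we lose at least three couplings, and so exactly three by (M1). This means that only couplings at $x$ or $u$ disappear. Every other auxiliary variable keeps a neighbor, and the result is a tree graph on $k-1$ inputs. Then $|B|-1=k-3$ by (T1), contrary to $|A|\geq k-1$.

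Thus all inputs have degree two, and all variables in $A$ have degree at least four. The sum of the degrees is at least $2k+4(k-1)$. Hence $G$ has at least $3k-2$ edges, which is the final contradiction.
\end{proof}

The theorem shows that the tree-like gadgets are optimal in two further respects.

\begin{corollary}
Let $k\geq2$. Every $(\alpha,\beta)$-gadget from a clause of size $k$ to Max2XOR has at least $3(k-1)$ constraints. If it has only $3k-5$ couplings, then $\Delta E\leq4$.
\end{corollary}

\begin{proof}
Binary constraints are invariant under complementing all variables, and the clause is not. So there is at least one unary constraint. If there are at most $3k-4$ constraints, then there is exactly one unary constraint, on some variable $u$, and there are exactly $3k-5$ couplings. Every ground state satisfies the unary constraint, since otherwise its complement would have lower energy. Hence $u$ is constant in the ground states, and it is auxiliary. It is not isolated, for then complementing all the other variables would preserve $H$. Substituting its value gives a $k$-gadget with fewer than $3k-5$ couplings, which is impossible.

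For the second statement, the graph is a tree graph once isolated auxiliary variables are deleted. The edge $uv$ between the children of the root is the only edge between its two sides. Take two ground states, each with a single true input, these inputs being on different sides. Exchange their restrictions to one side. The sum of the two energies changes by at most $|q_{uv}|$. One of the new states falsifies the clause, so the sum grows by at least $1$. Therefore $|J_{uv}|\geq1/4$, and $\Delta E\leq4$.
\end{proof}

\section{Trading Qubits for Couplers}\label{sec:tradeoff}

\subsection{A Chain of Cliques}

The following gadget combines the usual splitting of a long clause with the clique-like gadget.

\begin{lemma}\label{lem:chain}
Let $2\leq k$ and $r\leq k\leq rs$, for positive integers $r$ and $s$, and put $p=\lceil\log(s+2)\rceil+1$. There is a $k$-gadget with at most $rp$ auxiliary variables, at most $r\binom{s+p}{2}+r$ couplings, and maximum degree at most $s+p$.
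\end{lemma}

\begin{proof}
Partition $X$ into non-empty blocks $X_1,\dots,X_r$ of size at most $s$. Introduce variables $c_1,\dots,c_{r-1}$ and $d_2,\dots,d_r$. Apply~\eqref{eq:clique}, with fresh auxiliary variables, to each clause $d_j\vee\bigvee X_j\vee c_j$, omitting $d_1$ and $c_r$. Let $H$ be the sum of these polynomials and of the terms $c_jd_{j+1}$ for $j<r$. Then $H\geq0$.

If $X_i$ contains a true input, make $c_j$ true exactly for $j<i$, and $d_j$ true exactly for $j>i$. This extends to an assignment with $H=0$. If all inputs are false, satisfying the $r$ clauses needs $r$ true variables among the $c_j$ and $d_j$, so some term $c_jd_{j+1}$ is positive. Hence $H$ is a $k$-gadget. Each clause accounts for at most $p$ auxiliary variables and a clique on at most $s+p$ vertices. The cliques are disjoint and are joined by $r-1$ disjoint edges.
\end{proof}

\subsection{A Matching Lower Bound}

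In the chain of cliques, the auxiliary variables essentially store the number of true inputs in each block. We show that every sparse gadget must store as much information, whatever its graph and its weights. If an input can take both values while the auxiliary variables stay fixed, then its local field must be close to zero. The auxiliary variables must therefore compensate for the contribution of the other inputs to that field. We find many inputs whose fields can be varied independently over a wide range.

\begin{lemma}\label{lem:lower}
Consider a sequence of $k$-gadgets with at most $m\geq1$ auxiliary variables, where $\rho=k/m\to\infty$. Suppose that they have at most $k^2/(2R)$ couplings between inputs, where $R\geq1$ and $R=\Theta(m/\log\rho)$. Then there are integers $r\geq(1-o(1))R$ such that
\[
m\geq(1-o(1))\,r\log\rho .
\]
\end{lemma}

\begin{proof}
Put $\ell=\lceil\log\rho\rceil$, so that $m=\Theta(R\ell)$, and let
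\[
K=\ell^2,\quad L=\lceil\ell R\rceil,\quad t=\ell^5,\quad
\delta=\lfloor\rho/\ell^5\rfloor,\quad s=\lfloor\delta/(2\ell^4)\rfloor .
\]
We assume throughout that $\rho$ is large enough.

\medskip\noindent\emph{Step 1: A distribution on the inputs.}
Let $A$ be the adjacency matrix of the graph induced by $X$. Choose a probability vector $\pi$ on $X$ that minimizes $\pi^{\top}A\pi+\rho\sum_u\pi_u^2$. The uniform vector shows that the minimum $\lambda$ is at most $1/R+1/m$. Let $W$ be the support of $\pi$. By first-order optimality, $(A\pi)_u+\rho\pi_u$ is the same for all $u\in W$. Averaging with respect to $\pi$ shows that this common value is $\lambda$.

Write $N(u)$ for the set of neighbors of $u$ in $W$, and put $\theta=\min\{1,\,1/R+1/m\}$. Then $1/R\leq\theta\leq(1+o(1))/R$, and
\begin{equation}\label{eq:pi}
\pi(N(u))\leq\theta,\qquad\pi_u\leq\frac2{\rho R}\qquad\text{for all }u\in W .
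\end{equation}

Call $v\in W$ \emph{thin} if $|N(v)|<\delta$. The thin vertices can be partitioned greedily into $\delta$ sets of pairwise non-adjacent inputs. By Lemma~\ref{lem:independent}, there are at most $\delta(m+1)$ of them. By~\eqref{eq:pi}, their total probability is $O(\ell^{-4})$.

For every other $v\in W$, let $M(v)$ consist of $\delta$ vertices $u\in N(v)$ with the largest values of $|q_{uv}|$, breaking ties arbitrarily. Let $\tau_v>0$ be the smallest of these $\delta$ values.

\medskip\noindent\emph{Step 2: Selecting the centers.}
Fill an array with $K$ rows and $L$ columns with independent samples $v_{ji}$ from $\pi$. Independently, give each vertex of $W$ a uniformly random color in $\{1,\dots,K\}$. We say that position $(j,i)$, holding $v=v_{ji}$, is \emph{good} if:
\begin{enumerate}
\item[(a)] $v$ is not thin;
\item[(b)] no other position holds a vertex of $M(v)\cup\{v\}$;
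\item[(c)] at most $t$ positions hold a vertex of $N(v)$;
\item[(d)] at least $s$ vertices of $M(v)$ have color $j$ and are adjacent to none of $v_{j1},\dots,v_{j,i-1}$.
\end{enumerate}

Condition on a value of $v$ that is not thin. By~\eqref{eq:pi}, (b) fails with probability at most $2KL(\delta+1)/(\rho R)=O(\ell^{-2})$. By Markov's inequality, (c) fails with probability at most $KL\theta/t=O(\ell^{-2})$.

For (d), let $\phi$ be the fraction of vertices of $M(v)$ that are adjacent to none of $v_{j1},\dots,v_{j,i-1}$. By~\eqref{eq:pi}, its expectation is at least $(1-\theta)^{i-1}$. Since $\phi\leq1$, we have $\phi\geq\ell^{-2}$ with probability at least $(1-\theta)^{i-1}-\ell^{-2}$. In that event, given the samples, the number of these vertices that have color $j$ is binomial with mean at least $\delta/\ell^4\geq2s$. By Chebyshev's inequality, it is less than $s$ with probability at most $4\ell^4/\delta=O(\ell^{-2})$.

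Altogether, position $(j,i)$ is good with probability at least $(1-\theta)^{i-1}-O(\ell^{-2})$. As $\theta L\geq\ell$, the expected number of good positions in a row is at least
\[
\frac{1-(1-\theta)^L}{\theta}-O(L\ell^{-2})=(1-o(1))R .
\]
Fix an outcome with at least $(1-o(1))KR$ good positions. The vertices in these positions are distinct by (b). We call them \emph{centers}, and denote their set by $C$. For each center $v$, fix a set $S(v)\subseteq M(v)$ of exactly $s$ vertices as in (d). We have:
\begin{enumerate}
\item[(P1)] If a center $v$ precedes a center $v'$ in the same row, then $v$ has no neighbor in $S(v')$.
\item[(P2)] The sets $S(v)$ are disjoint from each other and from $C$.
\item[(P3)] For every center $v$, we have $\sum_{u\in C\setminus\{v\}}|q_{uv}|\leq t\tau_v$.
\end{enumerate}
Indeed, (P1) is part of (d). In (P2), sets from different rows have different colors, sets from the same row are disjoint by (P1), and no set meets $C$ by (b). For (P3), at most $t$ centers are adjacent to $v$ by (c), and all of them lie in $N(v)\setminus M(v)$ by (b).

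The centers and the sets $S(v)$ contain at most $KL(s+1)=o(k)$ inputs. We fix all the remaining inputs to $1$. From now on, the clause is always satisfied.

\medskip\noindent\emph{Step 3: A random assignment.}
For a center $v$, start from the assignment to $S(v)$ in which $u=1$ exactly when $q_{uv}<0$. Flip the variables of $S(v)$ one at a time, in a fixed order. This gives a chain of $s+1$ assignments, and each step increases $F_v$ by at least $\tau_v$. Choose one assignment from each chain, uniformly and independently. Together with the fixed inputs, this defines a random assignment $z$ to $X\setminus C$.

Given an assignment $b$ to $B$, let $F_v(z,b)$ be the field of $v$ when all centers are set to $0$. We call the center $v$ \emph{balanced} for $(z,b)$ if $|F_v(z,b)|\leq t\tau_v$.

We claim that for every $z$ there is a $b$ for which all but at most $m$ centers are balanced. Each of the $2^{|C|}$ assignments to $C$ extends, together with $z$, to a ground state. So there is a single $b$ that completes at least $2^{|C|-m}$ of them to ground states. At most $m$ centers can be constant on so many assignments. Any other center $v$ takes both values. By~\eqref{eq:field}, its field is non-positive in one of these ground states and non-negative in another. By (P3), both values are within $t\tau_v$ of $F_v(z,b)$. Hence $v$ is balanced, which proves the claim.

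It follows that, for every $z$, there are a $b$ and a row that contains at least
\[
r=\left\lceil\frac{|C|-m}{K}\right\rceil\geq(1-o(1))R
\]
balanced centers. Here we used $m/K=O(R/\ell)$. Notice that $1\leq r\leq L$.

\medskip\noindent\emph{Step 4: The union bound.}
Fix $b$, a row, and $r$ centers in that row. Condition on the choices made for the other rows, and reveal the choices for this row from left to right. By (P1), $F_v(z,b)$ is determined as soon as the choice for $S(v)$ is revealed. Given the earlier choices, its $s+1$ possible values are at least $\tau_v$ apart, so at most $2t+1$ of them make $v$ balanced. The probability that all $r$ centers are balanced is therefore at most $((2t+1)/(s+1))^r$.

Summing over $b$, the rows and the sets of $r$ centers, Step~3 gives
\[
1\ \leq\ 2^mK\binom Lr\left(\frac{2t+1}{s+1}\right)^r
\ \leq\ 2^mK\left(\frac{3L\,(2t+1)}{r\,(s+1)}\right)^r .
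\]
We have $L/r=O(\ell)$ and $s=\Theta(\rho/\ell^9)$, so the last fraction is $O(\ell^{15}/\rho)$. Taking logarithms, $m\geq r\,(\log\rho-O(\log\ell))$.
\end{proof}

\subsection{The Trade-off}

Recall that $e(k,m)$ is the minimum number of couplings of a $k$-gadget with at most $m$ auxiliary variables. Such gadgets exist if and only if $m\geq\lceil\log k\rceil-1$~\cite{BCR}.

\begin{theorem}\label{thm:tradeoff}
Let $k\to\infty$ and $m=m(k)\geq\lceil\log k\rceil-1$.
\begin{enumerate}
\item If $m/\log k\to\infty$ and $m/k\to0$, then
\[
e(k,m)=(1+o(1))\,\frac{k^2}{2m}\log\frac km .
\]
\item If $m/\log k\to c$, where either $c=1$ or $c>1$ is a real number that is not an integer, then
\[
e(k,m)=(1+o(1))\,\frac{k^2}{2\lfloor c\rfloor}.
\]
\end{enumerate}
In both statements, the lower bound holds even if only couplings between inputs are counted.
\end{theorem}

\begin{proof}
Put $\rho=k/m$. For the upper bound in the first statement, apply Lemma~\ref{lem:chain} with
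\[
r=\left\lfloor\frac m{\log\rho+2\log\log\rho}\right\rfloor,\qquad s=\lceil k/r\rceil .
\]
Then $r\to\infty$, $r\sim m/\log\rho$ and $s\sim\rho\log\rho$. Hence $p=\log\rho+\log\log\rho+O(1)$, and eventually $rp\leq m$. The number of couplings is at most $(1+o(1))\,k^2/(2r)$.

For the lower bound, fix $0<\eta<1$. Suppose that, along a subsequence, there are gadgets with at most $(1-\eta)k^2\log\rho/(2m)$ couplings between inputs. Lemma~\ref{lem:lower}, with $R=m/((1-\eta)\log\rho)$, gives $m\geq(1-o(1))\,m/(1-\eta)$. This is a contradiction.

In the second statement, the upper bound for $c=1$ is given by~\eqref{eq:clique}. For non-integer $c$, apply Lemma~\ref{lem:chain} with $r=\lfloor c\rfloor$ and $s=\lceil k/r\rceil$. This uses $\lfloor c\rfloor\log k+O(1)$ auxiliary variables, which is eventually at most $m$.

For the lower bound, suppose that $(1-\eta)k^2/(2\lfloor c\rfloor)$ couplings between inputs suffice along a subsequence. We have $\log\rho\sim\log k$, so Lemma~\ref{lem:lower} applies with $R=\lfloor c\rfloor/(1-\eta)$. The integer $r$ that it provides is eventually larger than $\lfloor c\rfloor$, and hence at least $\lfloor c\rfloor+1$. Therefore $c\geq\lfloor c\rfloor+1$, which is impossible.
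\end{proof}

Taking $c=2-\varepsilon$, with $0<\varepsilon<1$, shows that a gadget with at most $(2-\varepsilon)\log k$ auxiliary variables couples all but $o(k^2)$ pairs of inputs. In other words, the qubits of the clique-like gadget must be almost doubled before a positive fraction of its couplings can be saved.

\begin{theorem}\label{thm:degree}
Let $D\to\infty$ and $k/D\to\infty$. The minimum number of auxiliary variables of a $k$-gadget whose graph has maximum degree at most $D$ is
\[
(1+o(1))\,\frac{k\log D}{D}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:chain} with $s=D-\lceil\log D\rceil-1$ and $r=\lceil k/s\rceil$. Then $s+p\leq D$ and $rp\sim k\log D/D$.

Conversely, fix $0<\eta<1$ and suppose that $m=\lfloor(1-\eta)k\log D/D\rfloor$ auxiliary variables suffice along a subsequence. Then $\log(k/m)\sim\log D$, and there are at most $kD/2$ couplings between inputs. Lemma~\ref{lem:lower}, with $R=k/D$, gives $m\geq(1-o(1))\,k\log D/D$, a contradiction.
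\end{proof}

\section{Conclusions}

The two families of Ans\'otegui and Levy are enough to optimize the density of a clause gadget, in the ranges that we have determined. When qubits are free, the sparsest graphs are exactly those of the tree-like gadgets. When qubits are scarce, in the regimes of Theorem~\ref{thm:tradeoff}, a chain of clique-like gadgets is asymptotically optimal, including the leading constant.

Some cases remain open. When $m/k$ tends to a constant in $(0,1)$, Theorem~\ref{thm:sparsest} and Lemma~\ref{lem:chain} give $e(k,m)=\Theta(k)$, but not the constant. We have also not located the transitions at which $m/\log k$ tends to an integer larger than one.

Finally, every tree graph with $k\geq3$ contains a triangle, so a bipartite architecture such as Chimera needs at least $3k-4$ couplers. Subdividing one edge of each triangle with a strongly coupled copy of a variable gives a bipartite gadget with $4k-7$ couplings. We do not know the optimum between these two values.

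\end{document}
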